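\documentclass[reqno,letterpaper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\renewcommand{\theassumption}{\thesection.\Alph{assumption}}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}
\newcommand{\tb}{\tilde b}
\newcommand{\tpi}{\tilde\pi}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\tP}{\tilde P}
\newcommand{\tX}{\tilde X}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
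\allowdisplaybreaks

\begin{document}

\title[Locally averaged drift errors]{Accuracy of approximate diffusions\\ from locally averaged drift errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampling algorithms based on diffusions are often run with an approximate drift. Huggins and Zou bounded the resulting Wasserstein bias of a contractive diffusion by a mixing time multiplied by the supremum of the drift error. We show that the error only needs to be small after local averaging. We consider diffusions on $\R^d$ with additive noise, a $C^1$ Lipschitz exact drift satisfying their contractivity assumption, and a bounded measurable drift error. Our bound holds uniformly in time and contains their theorem as a special case. It is linear in a norm of the error of smoothness order $-2$ and quadratic in a norm of order $-1/2$. If the approximate drift is also Lipschitz, as they assume, the quadratic term can be dropped. Both orders are optimal, and a factor $\sqrt d$ in the bound is optimal up to $\log d$. A variant that averages the error over bridges of the exact diffusion is dimension-free. As an application, rounding a smooth and nondegenerate contractive drift to precision $q$ causes a bias of order $q^3$, where the supremum of the error only gives order $q$.
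\end{abstract}

\maketitle

\section{Introduction}

Many samplers in statistics and machine learning simulate a diffusion whose equilibrium is the target distribution $\pi$. The drift $b$ of this diffusion is usually the expensive part, so it is replaced by a cheaper drift $\tb$. The equilibrium then moves to some $\tpi$, and one would like to know how far.

Huggins and Zou \cite[Theorem 3.1]{HZ} gave a general answer. If the exact diffusion contracts the Wasserstein distance by a factor $C\rho^t$ in time $t$, and both drifts satisfy some regularity conditions, then
\begin{equation}\label{eq:HZ}
\dW(\pi,\tpi)\le \tau\,\sup_x|\tb(x)-b(x)|,\qquad \tau=\frac{C}{\log(1/\rho)} .
\end{equation}
Related bounds use an $L^p$ norm of the error, or a stronger metric on the left \cite{BKS,HKCB,EZ,Mon}. They all charge for the modulus $|\tb-b|$, and in this sense they treat every error as a steady push in one direction.

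Many errors are of a different kind. If a gradient is rounded to a few digits, the error changes sign each time the gradient crosses a grid point, and a Brownian path sees almost none of it. The purpose of this paper is to determine how much of this cancellation survives at equilibrium, without assuming periodicity, reversibility or additional smoothness.

\textbf{Our contributions.}
Let $\eps(t)$ be the supremum of the drift error after convolution with a Gaussian of covariance $tI$. Suppose that $b$ is $C^1$, $L$-Lipschitz and contractive as above, and that $\tb-b$ is bounded and measurable. We prove that for every $T\ge0$,
\[
\dW(\pi,\tpi)\le\tau\left[\eps(T)+KL\sqrt d\int_0^T\eps(t)\,\dd t+K\int_0^T\frac{\eps(t)^2}{\sqrt t}\,\dd t\right],
\]
where $K$ is a universal constant (Theorem~\ref{thm:main}). The choice $T=0$ is \eqref{eq:HZ}, with the same constant and fewer hypotheses. For $T>0$ the supremum of the unsmoothed error does not appear. In fixed dimension, a sinusoidal error of amplitude $A$ and frequency $N$ is charged $A/N^2+A^2/N$ in place of $A$. If $\tb$ is $L$-Lipschitz too, then up to a universal constant the supremum in \eqref{eq:HZ} can be replaced by the mean of $\eps(t)$ over $0\le t\le 1/(L\sqrt d)$ (Corollary~\ref{cor:lip}).

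A two-dimensional example attains each of the terms up to constants, and the factor $\sqrt d$ cannot be improved by more than $\log d$ (Theorem~\ref{thm:tight}). Our upper bounds hold at all finite times as well. In that form they have a converse, up to a logarithm, for every compactly supported Lipschitz error (Theorem~\ref{thm:converse}). We also give a dimension-free bound in which the exact diffusion does the averaging (Theorem~\ref{thm:bridge}).

\textbf{Paper outline.}
Section~\ref{sec:prelim} fixes notation and assumptions. Section~\ref{sec:main} states the main results and Section~\ref{sec:overview} explains how they are proved. Section~\ref{sec:app} applies them to smoothed and rounded drifts, and Section~\ref{sec:tv} treats the total variation distance. Section~\ref{sec:disc} discusses related work. Complete proofs are in the Appendix.

\section{Diffusions and preliminaries}\label{sec:prelim}

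We compare two diffusions on $\R^d$,
\begin{align}
\dd X_t&=b(X_t)\,\dd t+\sqrt2\,\dd W_t,\label{eq:exact}\\
\dd \tX_t&=\tb(\tX_t)\,\dd t+\sqrt2\,\dd \tilde W_t,\label{eq:approx}
\end{align}
driven by standard Brownian motions. Neither drift has to be a gradient. The \emph{drift error} is $v=\tb-b$. We write $\mu_{x,t},\tmu_{x,t}$ for the laws at time $t$ when started from $x$, and $P_t,\tP_t$ for the semigroups, which act on vector fields coordinatewise. Throughout, $\pi$ and $\tpi$ are any stationary distributions of \eqref{eq:exact} and \eqref{eq:approx}.

The Euclidean norm is $|\cdot|$, and $\|f\|=\sup_x|f(x)|$ for scalar or vector-valued $f$. We write $\mu(f)=\int f\,\dd\mu$. The space $C_b^1$ consists of the bounded $C^1$ functions with bounded gradient. The letter $K$ denotes a universal constant that may change from one occurrence to the next.

\begin{definition}
The \emph{Wasserstein distance} and the \emph{uniform-in-time error} are
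\[
\dW(\mu,\nu)=\sup_{h\in C_b^1,\ \|\nabla h\|\le1}|\mu(h)-\nu(h)|,
\qquad
\cD=\sup_{x\in\R^d,\ t\ge0}\dW(\mu_{x,t},\tmu_{x,t}).
\]
\end{definition}

By truncation and mollification, $\dW$ is the usual $1$-Wasserstein distance. We make two assumptions.

\begin{assumption}[\textbf{Integrable contractivity}]\label{asm:contr}
There is a measurable function $c$ with $\tau:=\int_0^\infty c(t)\,\dd t<\infty$ such that, for all $x,x'\in\R^d$ and $t\ge0$,
\[
\dW(\mu_{x,t},\mu_{x',t})\le c(t)\,|x-x'| .
\]
\end{assumption}

This formulation is taken from \cite{GDVM}. The geometric contractivity of \cite{HZ} is the case $c(t)=C\rho^t$, for which $\tau=C/\log(1/\rho)$. Their polynomial contractivity is also included. The assumption holds with $\tau=1/k$ when $b$ is the gradient of a $k$-strongly concave function. It also holds for Lipschitz drifts that are strongly dissipative at large distances \cite{Eberle}.

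\begin{assumption}[\textbf{Regularity conditions}]\label{asm:reg}
The drift $b$ is $C^1$ and $L$-Lipschitz, with $L>0$. The error $v$ is bounded and Borel measurable.
\end{assumption}

By Girsanov's theorem, \eqref{eq:approx} then has a unique weak solution, which is Markov. In \cite{HZ} it is further assumed that $\tb$ is $C^1$ and Lipschitz and that $\pi$-integrable functions are $\tpi$-integrable. Our main theorem needs neither condition.

We use two ways of averaging the error. Let $G_tf(x)=\E f(x+\sqrt t\,\xi)$, where $\xi$ is a standard Gaussian vector.

\begin{definition}
For $t\ge0$, the \emph{smoothed error} and the \emph{bridge-averaged error} are
\[
\eps(t)=\|G_tv\|,\qquad
\eta(t)=\sup_{\|\phi\|\le1}\|P_t(v\cdot P_t\phi)\| ,
\]
where $\phi$ ranges over Borel vector fields.
\end{definition}

Both functions are nonincreasing, by the semigroup property, and $\eps(0)=\eta(0)=\|v\|$. The name of the second comes from the identity
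\[
\eta(t)=\sup_x\E_x\big|\E_x[v(X_t)\mid X_{2t}]\big| .
\]

\section{Main results}\label{sec:main}

Our main result bounds the bias in terms of the smoothed error.

\begin{theorem}[Error induced by the smoothed drift error]\label{thm:main}
If Assumptions~\ref{asm:contr} and~\ref{asm:reg} hold, then for every $T\ge0$,
\begin{equation}\label{eq:main}
\dW(\pi,\tpi)\le\cD\le\tau\left[\eps(T)+KL\sqrt d\int_0^T\eps(t)\,\dd t+K\int_0^T\frac{\eps(t)^2}{\sqrt t}\,\dd t\right].
\end{equation}
\end{theorem}

Taking $T=0$ gives Theorems 3.1 and 3.5 of \cite{HZ}. In the setting of those theorems both drifts are Lipschitz, and the bound becomes linear in the error.

\begin{corollary}[Lipschitz approximate drift]\label{cor:lip}
If Assumptions~\ref{asm:contr} and~\ref{asm:reg} hold and $\tb$ is also $L$-Lipschitz, then for $0<T\le1/(L\sqrt d)$,
\begin{equation}\label{eq:lip}
\dW(\pi,\tpi)\le\cD\le K\tau\cdot\frac1T\int_0^T\eps(t)\,\dd t .
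\end{equation}
\end{corollary}

\begin{remark}[\emph{Coherency of the error bound}]
Rescale space by $a$ and time by $a^2$, which preserves the form of \eqref{eq:exact}. Then $\tau$, $L$, $T$ and $\eps(t)$ become $a^2\tau$, $L/a^2$, $a^2T$ and $\eps(t/a^2)/a$. Each term in \eqref{eq:main} is multiplied by $a$, as a distance should be.

For fixed $d$ and $T>0$, the two integrals in \eqref{eq:main} are the heat-kernel expressions for the Besov norm of $v$ in $B^{-2}_{\infty,1}$ and for the square of its norm in $B^{-1/2}_{\infty,2}$. So \eqref{eq:lip} gains two derivatives over \eqref{eq:HZ}. The proofs do not use Besov spaces.
\end{remark}

The next result shows that neither integral can be removed, and that the dimension must enter.

\begin{theorem}[Tightness of the error bound]\label{thm:tight}
~
\begin{enumerate}
\item Let $d=2$, $b(x)=-x$ and $v(x)=A(-\sin Nx_1,\cos Nx_1)$, with $A>0$ and $N\ge1$. Then $\eps(t)=Ae^{-N^2t/2}$. With $\tau=L=1$, both $\dW(\pi,\tpi)$ and the infimum over $T$ of the bound \eqref{eq:main} are within universal constant factors of
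\[
\min\left\{A,\ \frac A{N^2}+\frac{A^2}N\right\}.
\]
\item For each $d\ge2$ there is a sequence of pairs $(b,\tb)$ of smooth $2$-Lipschitz drifts, with $v$ bounded and $b$ the gradient of a $\frac12$-strongly concave function, along which
\begin{gather*}
\dW(\pi,\tpi)\ge\frac{\sqrt d}{K\log d}\int_0^\infty\eps(t)\,\dd t>0,\\
\eps(1)+\int_0^1\frac{\eps(t)^2}{\sqrt t}\,\dd t=o\big(\dW(\pi,\tpi)\big).
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{remark}[\emph{Optimal orders and size of the gain}]
Inserting a factor $t^\alpha$, $\alpha>0$, into either integral makes \eqref{eq:main} false, whatever the constants. To see this, take $T=1$ and $N\to\infty$ in part (1), with $A=N^{-2}$ for the first integral and $A=1$ for the second.

In part (1) we have $|v|\equiv A$. The constant error $(A,0)$ has the same modulus and moves the equilibrium by exactly $A$. Hence no general bound in terms of an $L^p$ norm of $v$ can be smaller than $A$ here. For $A=1/N$, where $\tb$ is $2$-Lipschitz, such bounds give at best $N^{-1}$, while \eqref{eq:lip} gives the true order $N^{-3}$. For $1\ll A\ll\sqrt N$ they diverge, while \eqref{eq:main} with $T=1$ tends to zero.
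\end{remark}

No general lower bound on $\dW(\pi,\tpi)$ by a norm of $v$ is possible, since different drifts can share an equilibrium. For the uniform-in-time error, however, order $-2$ is correct for every localized Lipschitz perturbation.

\begin{theorem}[A converse for every localized error]\label{thm:converse}
Suppose that the hypotheses of Corollary~\ref{cor:lip} hold and that $v\ne0$ vanishes outside $\{|x|\le R\}$. Put $T=1/(L\sqrt d)$ and $\cN=\sup_{0<t\le T}t\,\eps(t)$. There is a constant $K'$, depending only on $d$, $L$, $R$ and $|b(0)|$, such that
\[
\frac{\cN}{K'}\le\cD\le K\tau L\sqrt d\;\cN\left(1+\log\frac{T\|v\|}{\cN}\right).
\]
\end{theorem}

The factor $\sqrt d$ arises from comparing the exact diffusion with Brownian motion. It disappears if the error is averaged by the exact diffusion itself.

\begin{theorem}[Dimension-free error bounds]\label{thm:bridge}
If Assumptions~\ref{asm:contr} and~\ref{asm:reg} hold, then for every $T\ge0$,
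\begin{equation}\label{eq:bridge}
\dW(\pi,\tpi)\le\cD\le\tau\left[\eta(T)+9L\int_0^T\eta(t)\,\dd t+3300\int_0^T\frac{\eta(t)^2}{\sqrt t}\,\dd t\right].
\end{equation}
Moreover, with $\bar\eta(t)=\sup_{\|\phi\|\le1}|\tpi(v\cdot P_t\phi)|$,
\begin{equation}\label{eq:avg}
\dW(\pi,\tpi)\le\tau\left[\bar\eta(T)+4L\int_0^T\bar\eta(t)\,\dd t\right].
\end{equation}
\end{theorem}

The numerical constants have not been optimized. At $T=0$, inequality \eqref{eq:avg} is the bound $\tau\,\tpi(|v|)$, which is the deterministic-drift case of \cite[Theorem 3.4]{HZ} and is used in \cite{HKCB}. Like that bound, it refers to the unknown law $\tpi$. The right sides of \eqref{eq:main} and \eqref{eq:bridge} do not.

\section{Overview of analysis techniques}\label{sec:overview}

The starting point is the finite-time form of the generator comparison used in \cite{HZ,MG}. For a $1$-Lipschitz test function $h$,
\[
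\tP_th-P_th=\int_0^t\tP_{t-r}(v\cdot w_r)\,\dd r,\qquad w_r=\nabla P_rh .
\]
Bounding the integrand by $\|v\|\,c(r)$ gives \eqref{eq:HZ}. We keep the cancellation in the integrand, in three steps.

\emph{Averaging over the future.} Although $w_r$ may have little smoothness, it is almost in the range of $P_\sigma$. The difference $w_r-P_\sigma w_{r-\sigma}$ has size $O(L\sigma)$, and it is itself a superposition of fields $P_a\phi$ with $a\le\sigma$. This produces the linear integral in \eqref{eq:bridge}.

\emph{Averaging over the past.} The operator to the left of $v$ belongs to the approximate diffusion, whose density oscillates together with $v$. This correlation has a real effect: it causes the term $A^2/N$ in Theorem~\ref{thm:tight}. We replace $\tP$ by $P$ one dyadic scale at a time. Scale $s$ costs $\delta(s)\eta(s)$, where $\delta(s)$ measures the total variation distance between the two kernels up to time $s$. The same argument bounds $\delta$ in terms of $\eta$ and the total cost. Combining the two inequalities eliminates $\|v\|$ and leaves the quadratic integral.

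\emph{Passing to Gaussian averages.} Given its positions at times $0$ and $2t$, the process $\sqrt2\,W$ is Gaussian with covariance $tI$ at time $t$. So for zero drift we would have $\eta(t)\le\eps(t)$. In general we follow the flow of $b$ and use Girsanov's theorem, at a cost of order $Ls\sqrt d$ on a window of length $s$. A second dyadic decomposition, with the flow restarted at each scale, charges this cost to $\eps(s/4)$ and not to $\|v\|$.

\section{Application: smoothed and rounded drifts}\label{sec:app}

Gaussian smoothing of a gradient underlies derivative-free optimization \cite{NS} and some Langevin algorithms \cite{CDJB}. If $b$ is only known to be Lipschitz, smoothing at width $\sigma$ can change it by an amount of order $\sigma$. The drift $b(x)=-x+\frac\sigma2\sin(x/\sigma)$ is an example, and it shows that Richardson extrapolation does not improve this order. So \eqref{eq:HZ} only guarantees a bias of order $\sigma$. The bias is in fact of higher order, with no further smoothness.

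\begin{theorem}[Bias of smoothed drifts]\label{thm:smooth}
Let $b$ be $C^1$ and $L$-Lipschitz, and let Assumption~\ref{asm:contr} hold.
\begin{enumerate}
\item If $\tb=G_{\sigma^2}b$, then $\dW(\pi,\tpi)\le K\tau L^{3/2}d^{3/4}\sigma^2$.
\item If $\tb=2G_{\sigma^2}b-G_{2\sigma^2}b$, then $\dW(\pi,\tpi)\le K\tau L^2d^{3/2}\sigma^3$.
\end{enumerate}
\end{theorem}

Our second example is fixed-point arithmetic. Low-precision Langevin samplers have been analyzed under stochastic rounding, which makes the rounding error unbiased \cite{ZWD}. We consider deterministic rounding of each coordinate of the drift to the nearest multiple of $q$:
\begin{equation}\label{eq:round}
\tb_i(x)=q\,\big\lfloor b_i(x)/q+\tfrac12\big\rfloor .
\end{equation}

\begin{assumption}[\textbf{Smoothness and nondegeneracy}]\label{asm:round}
Each $b_i$ is four times continuously differentiable in $x_i$. There are $k,M>0$ such that $|\partial_ib_i|\ge k$ and $|\partial_i^jb_i|\le M$ on $\R^d$, for all $i$ and $1\le j\le4$.
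\end{assumption}

For instance, this holds for the Langevin drift of logistic regression with a Gaussian prior.

\begin{theorem}[Bias of rounded drifts]\label{thm:round}
Let $b$ be $C^1$ and $L$-Lipschitz, let Assumptions~\ref{asm:contr} and~\ref{asm:round} hold, and define $\tb$ by \eqref{eq:round} with $0<q\le1$. Then
\[
\dW(\pi,\tpi)\le\cD\le K_{k,M}\,\tau(1+L)\,d\,q^3,
\]
where $K_{k,M}$ depends only on $k$ and $M$. The exponent is optimal: for $d=1$ and $b(x)=-x$, we have $\dW(\pi,\tpi)\ge(1+o(1))\,q^3/192$ as $q\to0$.
\end{theorem}

The supremum of the error gives $\tau\sqrt d\,q/2$. For a fixed target, Theorem~\ref{thm:round} therefore certifies a given small bias with asymptotically one third as many digits. This statement concerns the continuous-time process, and any discretization error is additional.

\section{Extension: total variation distance}\label{sec:tv}

Let $\dTV(\mu,\nu)=\frac12\sup_{\|f\|\le1}|\mu(f)-\nu(f)|$. Bounded test functions have one derivative fewer than Lipschitz ones, and accordingly a norm of order $-1$ appears.

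\begin{theorem}[Total variation error]\label{thm:tv}
If Assumptions~\ref{asm:contr} and~\ref{asm:reg} hold and $0<T\le1/(L\sqrt d)$, then $\dTV(\pi,\tpi)$ and $\sup_{x,t}\dTV(\mu_{x,t},\tmu_{x,t})$ are at most
\[
K\int_0^T\frac{\eps(t)}{\sqrt t}\,\dd t+K\sqrt T\int_0^T\frac{\eps(t)^2}{\sqrt t}\,\dd t+\frac{\cD}{\sqrt T},
\]
where $\cD$ is bounded by Theorem~\ref{thm:main}.
\end{theorem}

For a fixed drift satisfying the hypotheses of Theorem~\ref{thm:round}, this gives $\dTV(\pi,\tpi)=O(q^2)$. The Gaussian example attains this order (Appendix~\ref{app:app}).

\section{Discussion}\label{sec:disc}

\textbf{Related Work.}
The closest result is that of Huggins and Zou \cite{HZ}, whose comparison of generators follows Mackey and Gorham \cite{MG}; see also \cite{GDVM}. Bounds by integral norms of the drift error appear in \cite{BKS,HKCB}. Eberle and Zimmer \cite{EZ} obtained total variation bounds by sticky coupling. Monmarch\'e \cite{Mon} proved perturbation bounds in higher Wasserstein distances at high diffusivity. Lu \cite{Lu} recently established contraction in all Wasserstein distances, at every temperature, for semiconvex potentials whose drift is dissipative at large distances. Those results reach metrics that we do not treat. The perturbation bounds among them depend on the error through $|v|$, so they cannot detect the cancellation studied here.

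Negative norms of the drift are familiar in the theory of singular stochastic differential equations. The averaging of a rough field along a Brownian path goes back to work on regularization by noise \cite{Davie,CG}, and our dyadic sums are in the spirit of stochastic sewing \cite{Le}. Galeati and Ling \cite{GL} prove finite-horizon stability of solutions with the drift difference measured in negative Sobolev norms. The exponent $-1/2$ is the known threshold for treating general distributional drifts without additional structure \cite{FIR,DD}. For smooth drifts on the torus, Nickl and Ray \cite{NR} linearize the map from drift to invariant measure and use its smoothing properties. To our knowledge, these works do not give a nonasymptotic bound of order $-2$ for merely Lipschitz drifts, uniform in time and with explicit dependence on the dimension.

Two further ingredients are borrowed. Comparing a diffusion with a Gaussian process centered on the flow of its drift is standard in density estimates \cite{DM}. The mechanism behind Theorem~\ref{thm:tight}(1), in which a compressible field of mean zero creates a net drift, is known from homogenization \cite{VA}.

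\textbf{Conclusion.}
For contractive diffusions with Lipschitz drifts, the Wasserstein bias is controlled by a norm of the drift error that is two derivatives weaker than the supremum, and no further gain in order is possible. There is no improvement for a constant error, for which \eqref{eq:HZ} can already be an equality. We have not closed the factor $\log d$ between Theorems~\ref{thm:main} and~\ref{thm:tight}(2). It would also be useful to have analogous bounds for discretized chains, where the step size should limit the scales available for averaging.

\appendix

\section{Semigroup estimates}

We first record some standard facts. Here $\nabla b$ is the Jacobian matrix of $b$.

\begin{lemma}[Gradient and perturbation formulas]\label{lem:std}
If Assumption~\ref{asm:reg} holds and $f\in C_b^1$, then $P_tf\in C_b^1$ and
\begin{align}
\|\nabla P_tf\|&\le2\|f\|/\sqrt t\qquad(0<t\le1/L),\label{eq:bismut}\\
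\nabla P_tf&=P_t\nabla f+\int_0^tP_a\big(\nabla b^\top\nabla P_{t-a}f\big)\,\dd a,\label{eq:comm}\\
\tP_tf-P_tf&=\int_0^t\tP_{t-r}(v\cdot\nabla P_rf)\,\dd r.\label{eq:duhamel}
\end{align}
\end{lemma}

\begin{proof}
Let $J_{a,t}$ be the Jacobian of the stochastic flow of \eqref{eq:exact} from time $a$ to time $t$. Its operator norm is at most $e^{L(t-a)}$, and $\nabla P_tf(x)=\E_x[J_{0,t}^\top\nabla f(X_t)]$. The Bismut--Elworthy--Li formula \cite{EL} states that
\[
u\cdot\nabla P_tf(x)=\frac1{\sqrt2\,t}\,\E_x\Big[f(X_t)\int_0^tJ_{0,a}u\cdot\dd W_a\Big].
\]
This gives \eqref{eq:bismut}, because $e/\sqrt2<2$. The identity $J_{0,t}=I+\int_0^tJ_{a,t}\nabla b(X_a)\,\dd a$ and the Markov property give \eqref{eq:comm}.

By the Clark--Ocone formula \cite[Section 1.3]{Nualart},
\[
f(X_t)=P_tf(x)+\sqrt2\int_0^t\nabla P_{t-s}f(X_s)\cdot\dd W_s .
\]
By Girsanov's theorem, $\tP_sF(x)=\E_x[Z_sF(X_s)]$ for bounded Borel $F$, where $Z$ is the square-integrable martingale solving $Z_t=1+2^{-1/2}\int_0^tZ_s\,v(X_s)\cdot\dd W_s$. It\^o's isometry applied to $\E_x[Z_tf(X_t)]$ gives \eqref{eq:duhamel}.
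\end{proof}

\begin{lemma}[Consequences of contractivity]\label{lem:contr}
If Assumptions~\ref{asm:contr} and~\ref{asm:reg} hold, then $L\tau\ge1/3$. There is also a sequence $t_n\to\infty$ such that, for all $f\in C_b^1$,
\begin{equation}\label{eq:limit}
\tpi(f)-\pi(f)=\lim_{n\to\infty}\tpi\big(\tP_{t_n}f-P_{t_n}f\big).
\end{equation}
In particular, $\dW(\pi,\tpi)\le\cD$.
\end{lemma}

\begin{proof}
Two solutions of \eqref{eq:exact} with the same noise, started at $x$ and $x'$, satisfy
\[
|(X_t-X_t')-(x-x')|\le(e^{Lt}-1)|x-x'| .
\]
Comparing their means gives $c(t)\ge2-e^{Lt}$. Integrating over $[0,(\log 2)/L]$ gives $L\tau\ge2\log2-1>1/3$.

Since $c$ is integrable, we can choose $t_n\to\infty$ with $c(t_n)\to0$. For each $x$,
\[
|P_{t_n}f(x)-\pi(f)|\le\int\min\big\{2\|f\|,\ c(t_n)\|\nabla f\|\,|x-y|\big\}\,\pi(\dd y)\to0 .
\]
Bounded convergence and the stationarity of $\tpi$ yield \eqref{eq:limit}.
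\end{proof}

\section{Proofs of the upper bounds in Sections~\ref{sec:main} and~\ref{sec:tv}}

Assumptions~\ref{asm:contr} and~\ref{asm:reg} are in force throughout this section. Define
\begin{gather*}
\delta(t)=\sup_{s\le t}\ \sup_{\|f\|\le1}\|\tP_sf-P_sf\|,\qquad
Q(t)=3\int_0^t\delta(s)\eta(s)\,\frac{\dd s}s,\\
I(t)=\int_0^t\frac{\eta(s)}{\sqrt s}\,\dd s,\qquad
S(t)=\int_0^t\frac{\eta(s)^2}{\sqrt s}\,\dd s .
\end{gather*}
The supremum in $\delta$ is the same over Borel $f$ and over $f\in C_b^1$. By \eqref{eq:bismut} and \eqref{eq:duhamel}, $\delta(t)\le4\|v\|\sqrt t$ for $t\le1/L$, so $Q$ is finite. The identity
\[
\tP_{2s}-P_{2s}=\tP_s(\tP_s-P_s)+(\tP_s-P_s)P_s
\]
shows that $\delta(2t)\le2\delta(t)$.

The first lemma transfers the averaging from the exact to the approximate semigroup.

\begin{lemma}[Averaging by the approximate diffusion]\label{lem:past}
If $0<t\le T$ and $s,a\ge t$, then for every bounded Borel vector field $\phi$,
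\[
\|\tP_s(v\cdot P_a\phi)\|\le\big(\eta(t)+Q(T)\big)\|\phi\| .
\]
\end{lemma}

\begin{proof}
Since $\tP_{s-t}$ and $P_{a-t}$ do not increase $\|\cdot\|$, we may assume $s=a=t$ and $\|\phi\|\le1$. Put
\[
F=v\cdot P_t\phi,\qquad t_j=2^{-j}t,\qquad F_j=\tP_{t-t_j}P_{t_j}F .
\]
Then $\|F_0\|\le\eta(t)$ and $\|F_j-\tP_tF\|\le\delta(t_j)\|v\|\to0$. For $j\ge1$,
\[
F_j-F_{j-1}=\tP_{t-2t_j}\big(\tP_{t_j}-P_{t_j}\big)P_{t_j}F .
\]
Writing $F=v\cdot P_{t_j}(P_{t-t_j}\phi)$ shows that $\|P_{t_j}F\|\le\eta(t_j)$. Hence
\[
\|F_j-F_{j-1}\|\le\delta(t_j)\eta(t_j)\le\frac2{\log2}\int_{t_j/2}^{t_j}\delta(r)\eta(r)\,\frac{\dd r}r,
\]
because $\delta(t_j)\le2\delta(r)$ and $\eta(t_j)\le\eta(r)$ on the range of integration. Sum over $j$ and use $2/\log2<3$.
\end{proof}

Next we use Lemma~\ref{lem:past} to bound $\delta$, and with it $Q$.

\begin{lemma}[Closing the estimate]\label{lem:close}
If $0<t\le T\le1/L$, then
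\begin{equation}\label{eq:delta}
\delta(t)\le15\,I(t)+9\sqrt t\,Q(T).
\end{equation}
If in addition $I(T)\le1/54$, then $Q(T)\le360\,S(T)$.
\end{lemma}

\begin{proof}
Write $Q=Q(T)$. Let $f\in C_b^1$ with $\|f\|\le1$, let $0<r<t$, and put $s=t-r$. Applying \eqref{eq:comm} to $P_{r/2}f$ over time $r/2$ gives
\[
\nabla P_rf=P_{r/2}\nabla P_{r/2}f+\int_0^{r/2}P_a\big(\nabla b^\top\nabla P_{r-a}f\big)\,\dd a .
\]
By \eqref{eq:bismut}, $\|\nabla P_{r-a}f\|\le3/\sqrt r$ for $a\le r/2$. Use Lemma~\ref{lem:past} and the inequality $\eta(\min\{s,a\})\le\eta(s)+\eta(a)$ to get
\begin{align*}
\|\tP_s(v\cdot\nabla P_rf)\|
&\le\frac3{\sqrt r}\Big[\eta(s)+\eta(r/2)+Q+L\int_0^{r/2}\big(\eta(s)+\eta(a)+Q\big)\dd a\Big]\\
&\le\frac3{\sqrt r}\Big[\tfrac32\eta(s)+\eta(r/2)+\tfrac32Q+L\sqrt t\,I(t)\Big].
\end{align*}
Because $\eta$ and $r^{-1/2}$ are both nonincreasing, pairing $r$ with $t-r$ shows that $\int_0^t\eta(t-r)r^{-1/2}\,\dd r\le I(t)$. Also $\int_0^t\eta(r/2)r^{-1/2}\,\dd r\le\sqrt2\,I(t)$. So \eqref{eq:duhamel} gives
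\[
\|\tP_tf-P_tf\|\le3\big(\tfrac32+\sqrt2+2Lt\big)I(t)+9\sqrt t\,Q\le15\,I(t)+9\sqrt t\,Q .
\]
The last expression is nondecreasing in $t$, which proves \eqref{eq:delta}.

Substituting \eqref{eq:delta} into the definition of $Q$ gives
\[
Q\le27\,I(T)\,Q+45\int_0^T\eta(s)I(s)\,\frac{\dd s}s .
\]
With $\theta(s)=s^{1/4}\eta(s)$, the last integral equals
\[
\iint_{0<r<s<T}\theta(r)\theta(s)\Big(\frac rs\Big)^{1/4}\frac{\dd r}r\frac{\dd s}s
\le4\int_0^T\theta(s)^2\,\frac{\dd s}s=4\,S(T),
\]
where we used $2\theta(r)\theta(s)\le\theta(r)^2+\theta(s)^2$. If $I(T)\le1/54$, then $Q\le Q/2+180\,S(T)$. Since $Q$ is finite, the second claim follows.
\end{proof}

We can now prove the dimension-free bounds.

\begin{proof}[Proof of Theorem~\ref{thm:bridge}]
Let $h\in C_b^1$ with $\|\nabla h\|\le1$, and put $w_r=\nabla P_rh$. Assumption~\ref{asm:contr} gives $\|w_r\|\le c(r)$. By \eqref{eq:comm}, for $0\le\sigma\le r$,
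\begin{equation}\label{eq:w}
w_r=P_\sigma w_{r-\sigma}+\int_0^\sigma P_a\big(\nabla b^\top w_{r-a}\big)\,\dd a .
\end{equation}
Taking $\sigma=r$ shows that also $\|w_r\|\le1+L\tau$. The case $T=0$ of \eqref{eq:bridge} follows directly from \eqref{eq:duhamel} and Lemma~\ref{lem:contr}, so let $T>0$.

\emph{Step 1: $T\le1/L$ and $I(T)\le1/54$.} Put $\zeta(a)=\eta(a)+Q(T)$ and fix $t>0$. For $0<r<t$, use \eqref{eq:w} with $\sigma=\min\{T,r,t-r\}$. Lemma~\ref{lem:past} gives
\[
\|\tP_{t-r}(v\cdot w_r)\|\le\zeta(\sigma)\|w_{r-\sigma}\|+L\int_0^\sigma\zeta(a)\,c(r-a)\,\dd a .
\]
Integrate over $r\in(0,t)$. By Fubini's theorem, the second term contributes at most $L\tau\int_0^T\zeta$. The first term contributes at most
\begin{itemize}
\item $\tau\zeta(T)$ on the set where $\sigma=T$;
\item $\int_0^T\zeta$ on the set where $\sigma=r$;
\item $(1+L\tau)\int_0^T\zeta$ on the set where $\sigma=t-r$.
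\end{itemize}
Lemma~\ref{lem:contr} gives $2+2L\tau\le8L\tau$. So by \eqref{eq:duhamel}, $LT\le1$ and Lemma~\ref{lem:close},
\begin{equation}\label{eq:step1}
\cD\le\tau\zeta(T)+8L\tau\int_0^T\zeta
\le\tau\Big[\eta(T)+8L\int_0^T\eta+3240\,S(T)\Big].
\end{equation}

\emph{Step 2: general $T$.} Let $T'>0$ be the largest $t\le\min\{T,1/L\}$ with $I(t)\le1/54$. At least one of the following holds:
\begin{itemize}
\item $T'=T$;
\item $T'=1/L$, in which case $\eta(T')\le L\int_0^{T'}\eta$;
\item $I(T')=1/54$, in which case $\eta(T')=54\,\eta(T')I(T')\le54\,S(T')$.
\end{itemize}
In every case $\eta(T')\le\eta(T)+L\int_0^T\eta+54\,S(T)$. Applying \eqref{eq:step1} with $T'$ proves \eqref{eq:bridge}.

\emph{Step 3: the bound \eqref{eq:avg}.} By \eqref{eq:duhamel} and stationarity,
\[
\tpi(\tP_th-P_th)=\int_0^t\tpi(v\cdot w_r)\,\dd r .
\]
Use \eqref{eq:w} with $\sigma=\min\{T,r\}$ and integrate as in Step 1. The absolute value of the integral is at most $\tau\bar\eta(T)+(1+L\tau)\int_0^T\bar\eta$. Now apply \eqref{eq:limit} and $1+L\tau\le4L\tau$.
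\end{proof}

It remains to compare the two ways of averaging.

\begin{lemma}[From bridges to Gaussian smoothing]\label{lem:gauss}
For $0<t\le1/L$,
\[
\eta(t)\le\eps(t)+KL\sqrt d\int_0^t\eps(s)\,\dd s .
\]
\end{lemma}

\begin{proof}
Fix the starting point of $X$ and a field $\phi$ with $\|\phi\|\le1$. We must bound $H=\E[v(X_t)\cdot\phi(X_{2t})]$. Let $\Phi_r$ be the flow of $\dot y=b(y)$. For $0<s\le t$, define
\begin{align*}
k_s(y)&=\Phi_s(y)-\tfrac12\big(y+\Phi_{2s}(y)\big),\\
m_s&=\tfrac12(X_{t-s}+X_{t+s})+k_s(X_{t-s}),\\
H(s)&=\E\big[G_sv(m_s)\cdot\phi(X_{2t})\big].
\end{align*}
The map $\Phi_r-\mathrm{id}$ is $(e^{Lr}-1)$-Lipschitz, so $k_s$ is $KLs$-Lipschitz. Clearly $|H(t)|\le\eps(t)$.

\emph{Comparison with Brownian motion.} Fix $s$ and condition on $X_{t-s}=y$. The process $U_r=X_{t-s+r}-\Phi_r(y)$, $0\le r\le2s$, starts at $0$ and solves
\[
\dd U_r=\big(b(\Phi_r(y)+U_r)-b(\Phi_r(y))\big)\,\dd r+\sqrt2\,\dd B_r
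\]
for a Brownian motion $B$. Its drift is at most $L|U_r|$ in norm, so $\E|U_r|^2\le Kdr$ by Gr\"onwall's inequality. By Girsanov's theorem, the relative entropy of the law of $U$ with respect to that of $\sqrt2\,B$ is at most
\[
\frac{L^2}4\int_0^{2s}\E|U_r|^2\,\dd r\le KL^2ds^2 .
\]
Let $F$ be a bounded vector-valued function of the path, possibly depending on $y$, such that
\begin{equation}\label{eq:centered}
\E\big[F(\sqrt2\,B)\mid B_{2s}\big]=0 .
\end{equation}
By the Markov property,
\[
\E[F(U)\cdot\phi(X_{2t})]=\E\big[F(U)\cdot P_{t-s}\phi(\Phi_{2s}(y)+U_{2s})\big].
\]
The right side vanishes if $U$ is replaced by $\sqrt2\,B$. Pinsker's inequality therefore gives, uniformly in $y$,
\begin{equation}\label{eq:pinsker}
\big|\E[F(U)\cdot\phi(X_{2t})]\big|\le KLs\sqrt d\,\|F\| .
\end{equation}

\emph{The limit $s\to0$.} We have $X_t=\Phi_s(y)+U_s$ and $m_s=\Phi_s(y)+\frac12U_{2s}$. When $U=\sqrt2\,B$, the difference $U_s-\frac12U_{2s}$ is centered Gaussian with covariance $sI$ and is independent of $U_{2s}$. So $F=v(X_t)-G_sv(m_s)$ satisfies \eqref{eq:centered}, and \eqref{eq:pinsker} shows that $H(s)\to H$ as $s\to0$.

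\emph{One dyadic step.} Put
\begin{align*}
m'&=\Phi_s(y)+\tfrac12(U_{s/2}+U_{3s/2})\\
&=\tfrac12(X_{t-s/2}+X_{t+s/2})+k_{s/2}(\Phi_{s/2}(y)).
\end{align*}
When $U=\sqrt2\,B$, the difference $m'-m_s=\frac12\big(U_{s/2}-(U_{2s}-U_{3s/2})\big)$ is centered Gaussian with covariance $\frac s2I$ and is independent of $U_{2s}$. So $F=G_{s/2}v(m')-G_sv(m_s)$ satisfies \eqref{eq:centered}, and $\|F\|\le2\eps(s/2)$.

The second expression for $m'$ gives $|m'-m_{s/2}|\le KLs|U_{s/2}|$. For a unit vector $u$,
\[
\partial_uG_{s/2}v(x)=\frac2{\sqrt s}\,\E\Big[(u\cdot\xi)\,G_{s/4}v\big(x+\tfrac{\sqrt s}2\xi\big)\Big],
\]
so $G_{s/2}v$ is Lipschitz with constant $2\eps(s/4)/\sqrt s$. Combining these facts with \eqref{eq:pinsker},
\begin{align*}
|H(s/2)-H(s)|&\le KLs\sqrt d\,\eps(s/2)+\frac{2\eps(s/4)}{\sqrt s}\,KLs\sqrt{ds}\\
&\le KL\sqrt d\int_{s/8}^{s/4}\eps(r)\,\dd r .
\end{align*}
Summing over $s=t,t/2,t/4,\dots$ completes the proof.
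\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $T=0$ is contained in Theorem~\ref{thm:bridge}. Put $\Lambda=L\sqrt d$ and $E=\int_0^T\eps$, and suppose first that $0<T\le1/\Lambda$. Lemma~\ref{lem:gauss} gives $\eta(t)\le\eps(t)+K\Lambda E$ on $[0,T]$. We also have
\[
E\le\sqrt T\int_0^T\frac{\eps(t)}{\sqrt t}\,\dd t,\qquad
E^2\le T^{3/2}\int_0^T\frac{\eps(t)^2}{\sqrt t}\,\dd t,
\]
the second by the Cauchy--Schwarz inequality. Since $\Lambda T\le1$, it follows that
\begin{equation}\label{eq:transfer}
\int_0^T\eta\le KE,\quad
I(T)\le K\int_0^T\frac{\eps(t)}{\sqrt t}\,\dd t,\quad
S(T)\le K\int_0^T\frac{\eps(t)^2}{\sqrt t}\,\dd t .
\end{equation}
Insert these bounds and $\eta(T)\le\eps(T)+K\Lambda E$ into \eqref{eq:bridge} to obtain \eqref{eq:main}. If $T>1/\Lambda$, apply the case just proved with $1/\Lambda$, and use $\eps(1/\Lambda)\le\Lambda\int_0^T\eps$.
\end{proof}

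\begin{proof}[Proof of Corollary~\ref{cor:lip}]
We may assume $v\ne0$. Put $\Lambda=L\sqrt d$ and define $t_*$ by $\|v\|=4\Lambda\sqrt{t_*}$. The error is $2L$-Lipschitz, so $\|v-G_tv\|\le2\Lambda\sqrt t$. Hence $\eps(t)\ge\|v\|/2$ for $t\le t_*$. If $T\le t_*$, then \eqref{eq:lip} follows from $\cD\le\tau\|v\|$.

Now let $T>t_*$. We have
\[
\int_0^{t_*}\frac{\eps(t)^2}{\sqrt t}\,\dd t\le2\|v\|^2\sqrt{t_*}=8\Lambda\|v\|t_*\le16\Lambda\int_0^{t_*}\eps(t)\,\dd t ,
\]
and $\eps(t)/\sqrt t\le4\Lambda$ for $t\ge t_*$. So the quadratic integral in \eqref{eq:main} is at most $16\Lambda\int_0^T\eps$. To finish, use $\Lambda\le1/T$ and $\eps(T)\le T^{-1}\int_0^T\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We have $\delta(T)\le K\big(I(T)+\sqrt T\,S(T)\big)$. This follows from Lemma~\ref{lem:close} if $I(T)\le1/54$, and from $\delta\le2$ otherwise. Let $f\in C_b^1$ with $\|f\|\le1$. For $t>T$,
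\[
\tP_tf-P_tf=\tP_{t-T}(\tP_T-P_T)f+(\tP_{t-T}-P_{t-T})P_Tf .
\]
By \eqref{eq:bismut}, this has norm at most $\delta(T)+2\cD/\sqrt T$. The same bound is immediate for $t\le T$. Conclude with \eqref{eq:transfer} and \eqref{eq:limit}.
\end{proof}

\section{Proofs of the lower bounds in Section~\ref{sec:main}}

We use the following fact about wrapped Gaussians. If a real Gaussian variable of variance $s$ is viewed as an angle, its density with respect to the uniform law on the circle is
\begin{equation}\label{eq:wrap}
1+2\sum_{j\ge1}e^{-j^2s/2}\cos\big(j(\theta-\theta_0)\big),
\end{equation}
where $\theta_0$ is the mean. For $s\ge1$ this differs from $1$ by at most $Ke^{-s/2}$.

In both examples below, each drift is $-x$ plus a bounded smooth field. Such a diffusion has a unique stationary law. That law has finite moments, and the drift has mean zero under it.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
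(1) We have $G_tv=e^{-N^2t/2}v$ and $|v|\equiv A$, which gives $\eps(t)$. Taking $T=0$ and $T\to\infty$ in \eqref{eq:main} gives the upper bound.

For the lower bound, let $\nu_a(\dd y)\propto e^{-y^2/2+a\cos Ny}\,\dd y$ and $m(a)=\nu_a(\cos Ny)$. The first coordinate of $\tX$ is itself a diffusion, with stationary law $\nu_{A/N}$. For $a\ge0$ we have $\dd\nu_a/\dd\nu_0\ge e^{-2a}$, so
\[
m'(a)=\operatorname{Var}_{\nu_a}(\cos Ny)\ge e^{-2a}\cdot\tfrac12\big(1-e^{-N^2}\big)^2\ge e^{-2a}/6 .
\]
Thus $m(A/N)-m(0)\ge K^{-1}\min\{1,A/N\}$, and $m(0)=e^{-N^2/2}>0$. Since $\tpi(\tb_2)=0$, the mean of $x_2$ under $\tpi$ is $A\,m(A/N)$. Testing against the $1$-Lipschitz functions $x_2$ and $N^{-1}\cos Nx_1$ gives
\[
\dW(\pi,\tpi)\ge\frac1K\Big(A+\frac1N\Big)\min\Big\{1,\frac AN\Big\}
\ge\frac1K\min\Big\{A,\ \frac A{N^2}+\frac{A^2}N\Big\}.
\]

(2) Put $n=d-1$. For $N\ge2$, let $a=1/(2N^2)$ and $A=N^{-3}$, and define
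\begin{gather*}
Y(x)=\frac1{\sqrt n}\sum_{j=2}^d\sin Nx_j,\qquad
\pi(x)\propto e^{-|x|^2/2+a\sqrt n\,Y(x)},\\
b=\nabla\log\pi,\qquad v=(A\sin Y,0,\dots,0).
\end{gather*}
The Hessian of $-\log\pi$ lies between $\frac12I$ and $\frac32I$, and $v$ is $AN$-Lipschitz. So both drifts are $2$-Lipschitz. The last $n$ coordinates have the same law under $\pi$ and $\tpi$. Comparing the means of $x_1$ therefore gives $\dW(\pi,\tpi)\ge A\,\pi(\sin Y)$.

Let $Z=n^{-1/2}\sum_{j=1}^n\sin\Theta_j$, with independent uniform angles $\Theta_j$. Then $Z$ is symmetric, $\E Z^2=1/2$ and $\E Z^4\le3/4$. Hence
\[
\E[Z\sin Z]\ge\E Z^2-\tfrac16\E Z^4\ge\tfrac38 .
\]
As $N\to\infty$ with $d$ fixed, \eqref{eq:wrap} gives
\[
\pi(\sin Y)=\frac{\E[e^{a\sqrt nZ}\sin Z]}{\E e^{a\sqrt nZ}}+O(e^{-N^2/2})
=a\sqrt n\,\E[Z\sin Z]+O(a^2).
\]
So $\dW(\pi,\tpi)\ge A\sqrt n/(8N^2)$ for large $N$.

Since $\E\sin Z=0$, applying \eqref{eq:wrap} to each of the $n$ angles gives
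\[
\eps(t)\le A\min\big\{1,\ Kne^{-N^2t/2}\big\}.
\]
It follows that $\int_0^\infty\eps\le KA(\log d)/N^2$. Moreover, $\eps(1)$ and $\int_0^1\eps(t)^2t^{-1/2}\,\dd t\le2A^2$ are both $o(A/N^2)$. Any sequence of sufficiently large $N$ tending to infinity proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
We have $0<\cN\le T\|v\|$ and $\eps(t)\le\min\{\|v\|,\cN/t\}$ on $(0,T]$. Integrating this in \eqref{eq:lip} gives the upper bound.

For the lower bound, start both diffusions at $x$. Then
\[
\E\tX_t-\E X_t=\int_0^tP_sv(x)\,\dd s+\int_0^t(\tP_s-P_s)\tb(x)\,\dd s .
\]
The left side has norm at most $\cD$. The last integrand has norm at most $L\cD$, because $\tb$ is $L$-Lipschitz. So $\|\int_0^tP_sv\,\dd s\|\le(1+Lt)\cD$, and the field
\[
u=\int_0^\infty e^{-Lt}P_tv\,\dd t=L\int_0^\infty e^{-Lt}\int_0^tP_sv\,\dd s\,\dd t
\]
satisfies $\|u\|\le2\cD$. As the resolvent of a bounded continuous function, $u$ lies locally in every $W^{2,p}$ with $p<\infty$ and solves $Lu-\Delta u-(b\cdot\nabla)u=v$ \cite[Chapter 2]{LB}. Here $L$ is still the Lipschitz constant.

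Fix a smooth cutoff $\chi$ equal to $1$ on $\{|y|\le R\}$ and supported in $\{|y|\le R+1\}$. Let $\psi$ be the product of $\chi$ and the Gaussian density with mean $x$ and covariance $tI$. Integration by parts gives
\[
G_tv(x)=\int v\,\psi\,\dd y=\int u\,\big(L\psi-\Delta\psi+\operatorname{div}(b\psi)\big)\,\dd y .
\]
For $t\le T$, the expression in parentheses has $L^1$ norm at most $K'/(2t)$, uniformly in $x$, for a constant $K'$ depending only on $d$, $L$, $R$ and $|b(0)|$. Hence $t\,\eps(t)\le K'\cD$.
\end{proof}

\section{Analysis of smoothed and rounded drifts}\label{app:app}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We have $\partial_sG_sb(x)=\E[\nabla b(x+\sqrt s\,\xi)\,\xi]/(2\sqrt s)$, so
\begin{equation}\label{eq:bdot}
\|\partial_sG_sb\|\le\frac{L\sqrt d}{2\sqrt s}.
\end{equation}
In particular, $v$ is bounded in both cases.

(1) The drift $\tb$ is $L$-Lipschitz. By \eqref{eq:bdot},
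\[
\eps(t)=\|G_{t+\sigma^2}b-G_tb\|\le\frac{L\sqrt d\,\sigma^2}{2\sqrt t}.
\]
Apply Corollary~\ref{cor:lip} with $T=1/(L\sqrt d)$.

(2) For bounded $f$ we have $\Delta G_sf(x)=s^{-1}\E[(|\xi|^2-d)f(x+\sqrt s\,\xi)]$, so $\|\Delta G_sf\|\le\sqrt{2d}\,\|f\|/s$. Together with \eqref{eq:bdot}, this gives
\[
\|\partial_s^2G_sb\|=\big\|\tfrac12\Delta G_{s/2}\big(\partial_rG_rb|_{r=s/2}\big)\big\|\le Ld\,s^{-3/2}.
\]
Now $-G_tv=G_tb-2G_{t+\sigma^2}b+G_{t+2\sigma^2}b$ is a second difference in $t$. Therefore
\[
\int_0^\infty\eps(t)\,\dd t\le Ld\int_0^{\sigma^2}\!\!\int_0^{\sigma^2}\!\!\int_0^\infty(t+r+r')^{-3/2}\,\dd t\,\dd r\,\dd r'\le4Ld\sigma^3 .
\]
Both drifts are $3L$-Lipschitz. Apply Corollary~\ref{cor:lip} with $3L$ in place of $L$ and $T=1/(3L\sqrt d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
We have $v_i=q\,\omega(b_i/q)$, where $\omega(z)=\lfloor z+\frac12\rfloor-z$ has period $1$ and mean zero. Let $\Omega$ be a periodic third antiderivative of $\omega$. Fix all coordinates except the $i$th, and write $\beta(y)$ for $b_i$ as a function of that coordinate. Let $\varphi$ be a one-dimensional Gaussian density of variance $t\le1$ and arbitrary mean, and let $\mathcal Rf=-(f/\beta')'$. Three integrations by parts give
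\[
\int q\,\omega(\beta/q)\,\varphi\,\dd y=q^4\int\Omega(\beta/q)\,\mathcal R^3\varphi\,\dd y .
\]
By Assumption~\ref{asm:round}, $\int|\mathcal R^3\varphi|\,\dd y\le K_{k,M}t^{-3/2}$. Averaging over the other coordinates and using $|v_i|\le q/2$, we obtain
\[
\eps(t)\le K_{k,M}\sqrt d\,q\,\min\{1,q^3t^{-3/2}\}\qquad(0<t\le1).
\]
Splitting the integrals at $t=q^2$ gives
\begin{gather*}
\eps(1)+\int_0^1\eps(t)\,\dd t\le K_{k,M}\sqrt d\,q^3,\qquad
\int_0^1\frac{\eps(t)^2}{\sqrt t}\,\dd t\le K_{k,M}\,d\,q^3,\\
\int_0^1\frac{\eps(t)}{\sqrt t}\,\dd t\le K_{k,M}\sqrt d\,q^2 .
\end{gather*}
Theorem~\ref{thm:main} with $T=1$ gives the upper bound. Theorem~\ref{thm:tv} with $T=\min\{1,1/(L\sqrt d)\}$ gives the $O(q^2)$ bound stated in Section~\ref{sec:tv}.

Finally let $d=1$ and $b(x)=-x$, and let $\langle z\rangle$ be the distance from $z$ to the nearest integer. Then $v$ is almost everywhere the derivative of $q^2\langle x/q\rangle^2/2$, so
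\[
\tpi(\dd x)\propto e^{q^2\langle x/q\rangle^2/2}\,\pi(\dd x).
\]
By \eqref{eq:wrap}, the law of $\langle x/q\rangle$ under $\pi$ differs in total variation from that of a uniform variable $V$ on $[0,\frac12]$ by less than any power of $q$. The function $h(x)=q\langle x/q\rangle$ is $1$-Lipschitz, and
\[
\tpi(h)-\pi(h)=\frac{q^3}2\operatorname{Cov}(V,V^2)+O(q^5)=\frac{q^3}{192}+O(q^5).
\]
This proves the lower bound. Since $0\le h\le q/2$, it also gives $\dTV(\pi,\tpi)\ge(1+o(1))\,q^2/96$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BKS} V.~I. Bogachev, A.~I. Kirillov, and S.~V. Shaposhnikov. The Kantorovich and variation distances between invariant measures of diffusions and nonlinear stationary Fokker--Planck--Kolmogorov equations. \emph{Mathematical Notes}, 96, 2014.

\bibitem{CG} R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Processes and their Applications}, 126, 2016.

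\bibitem{CDJB} N.~S. Chatterji, J. Diakonikolas, M.~I. Jordan, and P.~L. Bartlett. Langevin Monte Carlo without smoothness. In \emph{AISTATS}, 2020.

\bibitem{Davie} A.~M. Davie. Uniqueness of solutions of stochastic differential equations. \emph{International Mathematics Research Notices}, 2007.

\bibitem{DD} F. Delarue and R. Diel. Rough paths and 1d SDE with a time dependent distributional drift: application to polymers. \emph{Probability Theory and Related Fields}, 165, 2016.

\bibitem{DM} F. Delarue and S. Menozzi. Density estimates for a random noise propagating through a chain of differential equations. \emph{Journal of Functional Analysis}, 259, 2010.

\bibitem{Eberle} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probability Theory and Related Fields}, 166, 2016.

\bibitem{EZ} A. Eberle and R. Zimmer. Sticky couplings of multidimensional diffusions with different drifts. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 55, 2019.

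\bibitem{EL} K.~D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{Journal of Functional Analysis}, 125, 1994.

\bibitem{FIR} F. Flandoli, E. Issoglio, and F. Russo. Multidimensional stochastic differential equations with distributional drift. \emph{Transactions of the American Mathematical Society}, 369, 2017.

\bibitem{GL} L. Galeati and C. Ling. Stability estimates for singular SDEs and applications. \emph{Electronic Journal of Probability}, 28, 2023.

\bibitem{GDVM} J. Gorham, A.~B. Duncan, S.~J. Vollmer, and L. Mackey. Measuring sample quality with diffusions. \emph{Annals of Applied Probability}, 29, 2019.

\bibitem{HKCB} J.~H. Huggins, M. Kasprzak, T. Campbell, and T. Broderick. Practical bounds on the error of Bayesian posterior approximations: a nonasymptotic approach. arXiv:1809.09505, 2018.

\bibitem{HZ} J.~H. Huggins and J. Zou. Quantifying the accuracy of approximate diffusions and Markov chains. In \emph{AISTATS}, 2017. arXiv:1605.06420.

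\bibitem{Le} K. L\^e. A stochastic sewing lemma and applications. \emph{Electronic Journal of Probability}, 25, 2020.

\bibitem{LB} L. Lorenzi and M. Bertoldi. \emph{Analytical Methods for Markov Semigroups}. Chapman \& Hall/CRC, 2007.

\bibitem{Lu} Y. Lu. Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.

\bibitem{MG} L. Mackey and J. Gorham. Multivariate Stein factors for a class of strongly log-concave distributions. \emph{Electronic Communications in Probability}, 21, 2016.

\bibitem{Mon} P. Monmarch\'e. Wasserstein contraction and Poincar\'e inequalities for elliptic diffusions with high diffusivity. \emph{Annales Henri Lebesgue}, 6, 2023. arXiv:2201.07523.

\bibitem{NS} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 17, 2017.

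\bibitem{NR} R. Nickl and K. Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. \emph{Annals of Statistics}, 48, 2020.

\bibitem{Nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, second edition, 2006.

\bibitem{VA} M. Vergassola and M. Avellaneda. Scalar transport in compressible flow. \emph{Physica D}, 106, 1997.

\bibitem{ZWD} R. Zhang, A.~G. Wilson, and C. De~Sa. Low-precision stochastic gradient Langevin dynamics. In \emph{ICML}, 2022.

\end{thebibliography}

\end{document}
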